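# Optimality of the Quadratic Loss in High-Dimensional Misspecified Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many observations are lost when binary labels are treated as numbers and fitted by the ordinary Lasso. There are $p$ independent Gaussian predictors, of which $s$ are significant and equally strong, and the link function is monotonic but otherwise arbitrary. Let $\rho$ be the correlation between the label and the true index, and let $n_*=2s\log(p/s)/\rho^2$. With $(1+\varepsilon)n_*$ observations the Lasso with the quadratic loss finds almost all significant predictors and, with a refitted intercept, attains the Bayes risk. With $(1-\varepsilon)n_*$ observations the Lasso misses almost all of them for every convex loss and every tuning parameter. Our main result extends this barrier to all polynomial-time procedures, when $s$ is a sufficiently small power of $p$. It is an average-case reduction from a block version of the planted sparse vector problem, whose hardness we assume. The reduction turns a hardness assumption with polynomial slack into an exact constant, for every monotonic link. It also applies to linear regression with isotropic design.

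**Keywords:** average-case reduction; computational threshold; Lasso; model misspecification; planted sparse vector; variable selection

## 1. Introduction

When predictors greatly outnumber observations, statistical methods are chosen largely for their computational cost. The Lasso [1,2] is the standard example. It is often run with a loss function that has little to do with the distribution of the data. In this paper we ask what this convenience costs in binary classification.

Let $X\in\mathbb R^p$ be a vector of predictors and $Y\in\{-1,1\}$ a label. The risk of a classifier $f:\mathbb R^p\to\{-1,1\}$ is $R(f)=P(f(X)\ne Y)$. We compare it with the Bayes risk $R_B$ and with the risk $R_0=\min_yP(Y=y)$ of the best constant rule. We consider the model
$$P(Y=1\mid X=x)=g(\beta^\top x),\tag{1}$$
where the monotonic function $g$ absorbs the intercept and the scale. The significant predictors form the set $T=\{j:\beta_j\neq0\}$ of size $s$. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, a Lasso estimator minimizes
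$$\frac1n\sum_{i=1}^n\phi(Y_i,b_0+b^\top X_i)+\lambda|b|_1,\tag{2}$$
where $\phi(\pm1,\cdot)$ are finite convex functions. The quadratic loss is $\phi(y,t)=(y-t)^2$.

For Gaussian predictors the population least squares slope equals $\gamma\beta$ for a number $\gamma$ [3,4]. Furmańczyk and Rejchel [5] used this proportionality to prove selection consistency of the thresholded Lasso with the quadratic loss. Their condition on the signal contains the factor $1/|\gamma|$, which they interpreted as a price of misspecification. Yet in their experiments the quadratic loss was almost as good as the logistic loss, even for logistic data. This raises the question whether a better loss, or any efficient method that knows $g$, can work with fewer observations.

We study this question for independent Gaussian predictors and, as in the experiments of [5], coefficients of equal magnitude. The critical sample size is
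$$n_*=\frac{2s\log(p/s)}{\rho^2},\qquad \rho=\operatorname{Corr}(Y,\beta^\top X).\tag{3}$$
Above $n_*$ the quadratic loss succeeds (Theorem 1). Below $n_*$ all convex losses fail simultaneously (Theorem 2), although exhaustive search still detects the signal somewhat below $n_*$ (Proposition 1). The main result is Theorem 3. It converts a random subspace containing a hidden sparse vector into a sample from (1), of size arbitrarily close to $n_*$ if $\log s/\log p$ is small. Consequently, unless that vector can be found efficiently, no polynomial-time procedure improves the constant in (3) for all sparsity levels (Corollary 1).

Several lines of research are related to ours. The order $s\log p$ for the least squares Lasso in single-index models was obtained in [6,7]. The sharp constant for sign recovery by the Lasso in linear models is due to Wainwright [8], and Theorem 1 is close to these results. Convex losses in binary models were compared in [9], without sparsity and for $n$ proportional to $p$. Takeuchi [10] derived thresholds for message passing with a known link and sublinear sparsity. Information-theoretic limits are given in [11].

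The conjecture that the Lasso threshold is a computational barrier comes from linear regression [12]. The closest evidence concerns restricted classes of algorithms. These are low-degree polynomial tests in the linear model [13,14] and first-order methods with a bounded number of iterations [15]. Average-case reductions [16,17] cover all efficient algorithms. In sparse regression they have given gaps in the order of the sample size, for mixtures, corrupted data or correlated designs [17–19]. To our knowledge, no earlier reduction reaches the exact constant for isotropic Gaussian design, either in classification or in linear regression.

Section 2 contains notation and the statistical assumption. The quadratic loss is studied in Section 3, other convex losses in Section 4 and arbitrary efficient procedures in Section 5. Section 6 gives examples and describes what remains open. All proofs are in Appendix A.

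## 2. Assumptions and Notation

We use the following notation:

- $|b|_q$ is the $l_q$-norm, and $b_J$ is the restriction of $b$ to the set $J$;
- $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms;
- $P_K$ is the orthogonal projection on a subspace $K$, and $P_K^\perp=I-P_K$;
- $\mathbf 1$ is a vector of ones;
- $\mathbb X$ is the $(n\times p)$-matrix of predictors, $\mathbb X_J$ consists of its columns in $J$, and $\mathbf Y$ is the vector of labels;
- $Z=\beta^\top X$ and $\mathbf Z=\mathbb X\beta$;
- $\nu_y$ is the distribution of $Z$ given $Y=y$, and $\sigma^2=\max_y\operatorname{Var}(Z\mid Y=y)$;
- $\gamma=E[YZ]$, so that $\rho^2=\gamma^2/\operatorname{Var}(Y)=E\,(E[Z\mid Y])^2$;
- $L=\log(p/s)$;
- $\mathcal B$ is the set of vectors in $\mathbb R^p$ with $s$ coordinates equal to $\pm s^{-1/2}$ and all others equal to zero.

**Assumption 1.** *We have $X\sim N(0,I_p)$ and $\beta\in\mathcal B$. The function $g:\mathbb R\to[0,1]$ is fixed, nondecreasing and nonconstant. Moreover, $s\to\infty$ and*
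$$\frac{\log s}{\log p}\to\theta\in[0,1),\qquad \frac n{n_*}\to\alpha\in(0,\infty).$$

It follows that $\gamma>0$, $L\to\infty$ and $s\ll n\ll p$. The link may be discontinuous, so noiseless labels are included.

## 3. Properties of the Lasso with the Quadratic Loss

If $\alpha>1$, then every $\tau<\gamma$ sufficiently close to $\gamma$ satisfies
$$\alpha\tau^2/\rho^2>\operatorname{Var}(Y)-\gamma^2+\tau^2.\tag{4}$$

**Theorem 1.** *Suppose that Assumption 1 holds with $\alpha>1$. Fix $\tau\in(0,\gamma)$ satisfying (4). Let $\hat b$ be the slope of a minimizer of (2) with the quadratic loss and $\lambda=2\tau/\sqrt s$. Then $|\hat b-(\gamma-\tau)\beta|_2\to0$ in probability. Moreover:*

*(a) The $s$ coordinates of $\hat b$ that are largest in absolute value include $s-o_P(s)$ elements of $T$.*

*(b) If $\hat t$ minimizes the number of training errors of $\operatorname{sign}(\hat b^\top x-t)$, then the risk of this classifier tends to $R_B$ in probability.*

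*(c) If $\theta=0$, then $P(\operatorname{sign}\hat b=\operatorname{sign}\beta)\to1$.*

The link enters this procedure only through the admissible range of $\lambda$.

## 4. On Other Convex Loss Functions

One might expect the correct likelihood to lower the threshold. The next result shows that it does not.

**Theorem 2.** *Suppose that Assumption 1 holds with $\alpha<1$, and fix $\varepsilon>0$. With probability tending to one, simultaneously for all convex losses $\phi$, all $\lambda>0$ and all minimizers of (2),*
$$|\{j\in T:\hat b_j\ne0\}|\le\varepsilon s .$$
*On the same event, every classifier that uses only the predictors selected by such a minimizer has risk at least $R_0-\sqrt\varepsilon/2$.*

The loss and $\lambda$ may therefore depend on the data in any way. Thresholding or refitting does not help, because the significant predictors have already been discarded.

The reason is specific to binary labels. By convexity, the residuals of (2) are nonincreasing in the fitted value within each class. Their variation within classes can thus only lower their correlation with the fit. Their variation between classes is a multiple of the centered label vector, whatever the loss.

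The failure below $n_*$ is not caused by a lack of information. Let $\mathcal I$ be the mutual information between $Y$ and $Z$. The following fact is of a known type, cf. [11], and we include it for comparison.

**Proposition 1.** *Under Assumption 1 we have $\rho^2/(2\mathcal I)<1$. If $\alpha>\rho^2/(2\mathcal I)$, then there is $c>0$ such that a maximizer $\hat\beta$ of the likelihood over $\mathcal B$ satisfies $P(|\hat\beta^\top\beta|>c)\to1$.*

## 5. Limits of Polynomial-Time Procedures

As is customary in average-case reductions, algorithms use real arithmetic and can draw Gaussian and uniform variables. We suppose that they can evaluate $g$, and that $n$ and $p$ are efficiently computable from $s$.

We first define the source problem. Let
$$B=\lceil s^{2/3}\rceil,\qquad N=sB,$$
and split $\{1,\dots,N\}$ into $s$ consecutive blocks of size $B$. Let $\xi\in\{0,1\}^N$ have exactly one nonzero coordinate in each block, chosen uniformly and independently. For a fixed $\kappa\in(0,1)$ put $d=\lfloor\kappa N\rfloor$ and
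$$v=\frac{\xi-\mathbf 1/B}{\sqrt{s(1-1/B)}},\qquad W=\operatorname{span}\big(v+N^{-10}\chi_1,\ \chi_2,\dots,\chi_d\big),\tag{5}$$
where $\chi_1,\dots,\chi_d$ are independent $N(0,I_N)$ vectors. Thus, $W$ is a random subspace that almost contains the centered sparse unit vector $v$.

**Assumption 2.** *For every fixed $\kappa\in(0,1)$ and every randomized polynomial-time algorithm that maps $P_W$ to a unit vector $\hat v$, we have $\hat v^\top v\to0$ in probability.*

This is a version of the planted sparse vector conjecture. For $d$ proportional to $N$, known efficient methods require sparsity at most $N^{1/2+o(1)}$, see [20–22], whereas here $s\asymp N^{3/5}$. Low-degree lower bounds for this problem and for the related negatively spiked Wishart model are given in [22–24]. The perturbation in (5) rules out the known lattice attacks, which tolerate only exponentially small noise [25].

Planting one coordinate per block parallels the partite planted clique assumption in [17]. We stress that Assumption 2 is unproved, and that we do not derive it from the version without blocks. It is used only in Corollary 1.

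The reduction takes $P_W$ as its input and has four steps.

**Step 1.** Draw $Y_1,\dots,Y_n$ independently from the distribution of $Y$. Assign the rows $1,\dots,n$ to blocks, at most $\lceil n/s\rceil$ to each. For $j$ in the block of row $i$, draw independent $\zeta_{ij}\sim\nu_{Y_i}$ by rejection sampling and put $A_{ij}=\sqrt s\,\zeta_{ij}$. The other entries of the $(n\times N)$-matrix $A$ are zero. Obtain $\bar A$ by centering each row of $A$ within its block. Let $K$ be the row space of $\bar A$.

**Step 2.** Draw a standard Gaussian $(n\times N)$-matrix $G$. Let $V_0$ be the matrix with rows in $K+W$ such that
$$V_0P_K=GP_K,\qquad V_0P_W=\bar AP_W.$$
Let the rows of $O$ be a uniformly random orthonormal $n$-frame in $(K+W)^\perp$. Put
$$V_1=V_0+(GG^\top-V_0V_0^\top)^{1/2}O.\tag{6}$$
If $K\cap W\neq\{0\}$ or the matrix under the root is not positive definite, the step fails and we put $V_1=0$.

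**Step 3.** With $\delta=N^{-2}$ and a new standard Gaussian matrix $G'$, put
$$V_2=\sqrt{1-\delta^2}\,\big[V_1+(A-V_1)\mathbf 1\mathbf 1^\top/N\big]+\delta G'.$$

**Step 4.** Let $m_i$ be the mean of $\nu_{Y_i}$, let $m=(m_1,\dots,m_n)^\top$ and $M=s^4$. Append to $V_2$ independent $N(m/\sqrt s,I_n)$ columns until there are $M+s$ columns. Then append independent $N(0,I_n)$ columns until there are $p$. Permute the columns uniformly and multiply them by independent random signs. The result is $\mathbb X$.

Let $\beta$ be the vector $\xi/\sqrt s$ after the same padding (with zeros), permutation and sign changes. The reduction does not know this vector.

**Theorem 3.** *Let $g,n,p,s$ be as in Assumption 1, with $\log p\le s^{o(1)}$ and*
$$\sqrt\alpha+3\sqrt\theta<1.\tag{7}$$
*Take $\kappa=1/(1+2\sigma^2)$. Then Steps 1–4 run in time polynomial in $p$. The distribution of $(\beta,\mathbb X,\mathbf Y)$ is within $o(1)$ in total variation of the distribution in which $\beta$ is uniform on $\mathcal B$ and the data are an i.i.d. sample from (1) with $X\sim N(0,I_p)$.*

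The steps have the following roles. In Step 1 each row receives $B$ candidate values of its index, and the unknown vector $\xi$ selects one of them. Letting a planted coordinate select from a prepared list is an idea used in [17].

Step 2 makes the matrix look Gaussian without changing its action on $W$, and so it preserves the selected values. This produces an arbitrary distribution along an unknown direction. In particular, the variance along that direction can be below one, which cannot be achieved by adding an independent signal to standard Gaussian noise.

After Step 3 all $N$ columns are correlated with the labels, including the $N-s$ insignificant ones. Step 4 hides the latter among noise columns, as in the detection of sparse mixtures [26,27]. Their standardized correlation with the labels is about $\rho\sqrt{n/s}$, while noise columns reach $\sqrt{2\log p}$ by chance. This comparison produces the constant in (3).

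**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $\theta>0$ and (7) is satisfied. Let $\beta$ be uniform on $\mathcal B$. Then the following holds for every polynomial-time procedure, even one that knows $g$ and $s$.*

*(a) If it returns a unit vector $\hat b$, then $\hat b^\top\beta\to0$ in probability.*

*(b) If it returns a set $\hat T$ with $|\hat T|\le s$, then $|\hat T\cap T|=o_P(s)$.*

*(c) If it returns a classifier $\hat f$ of any form that can be evaluated in polynomial time, then $R(\hat f)\ge R_0-o_P(1)$.*

*If Assumption 2 holds for all algorithms with running time $\exp(s^{o(1)})$, then (a)–(c) also hold for $\theta=0$, $\log p\le s^{o(1)}$ and every $\alpha<1$.*

For each $\alpha<1$, condition (7) holds for all small $\theta$. Theorem 1 applies to each $\alpha>1$ and all $\theta$. Hence, under Assumption 2, the number $2/\rho^2$ is the best constant that a polynomial-time method can guarantee over all sparsity levels. In this setting the dependence on $\gamma$ noticed in [5] is a price of efficient computation, and misspecification adds nothing to it at first order.

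## 6. Examples and Open Problems

Table 1 gives the threshold for several links. The values follow from (3) and Gaussian integration by parts. For comparison, with noiseless labels Proposition 1 applies as soon as $n/(sL)$ exceeds $1/\log2$, which is less than half of $\pi$.

**Table 1.** The critical sample size ($\Phi$ is the standard normal distribution function).

| Link $g(z)$ | $n_*/(sL)$ |
|---|---|
| Noiseless, $\mathbb I(z\ge0)$ | $\pi$ |
| Labels flipped with probability $q<1/2$ | $\pi/(1-2q)^2$ |
| Probit, $\Phi(cz)$ | $\pi(1+c^{-2})$ |
| Logistic, $1/(1+e^{-cz})$ | $\frac12\big(c\,E[g(Z)(1-g(Z))]\big)^{-2}$ |

The proof of Theorem 3 uses the response only through properties (i)–(iii) in Appendix A.3 and the bound (A15). These also hold in the linear model $Y=Z+N(0,\sigma_0^2)$ with fixed $\sigma_0>0$. Indeed, there $\nu_y$ is normal with mean $y/(1+\sigma_0^2)$ and constant variance, and the distribution of $Y$ given $Z$ is Lipschitz in $Z$ in total variation. Therefore, Theorem 3 and Corollary 1(a),(b) hold for isotropic sparse linear regression with $n_*=2(1+\sigma_0^2)s\log(p/s)$.

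For a fixed $\theta>0$ we do not determine the exact threshold for all polynomial-time procedures. Between (7) and $\alpha=1$ we only have Theorem 2. We also make no claim about correlated predictors or coefficients of unequal magnitudes, where the choice of the loss may matter.

## Appendix A. Proofs and Auxiliary Results

The letter $C$ denotes constants that may depend on $g$ and $\alpha$. We start with the standard facts that we need.

Let $G$ be a standard Gaussian $(k\times p)$-matrix and $\chi\sim N(0,I_p)$. For a set $\mathcal S$ of unit vectors put $w(\mathcal S)=E\sup_{b\in\mathcal S}\chi^\top b$. By Gordon's inequalities [28] and Gaussian concentration, each of the following holds with probability at least $1-e^{-t^2/2}$:
$$\inf_{b\in\mathcal S}|Gb|_2\ge\sqrt{k-1}-w(\mathcal S)-t,\tag{A1}$$
$$\inf_{|\psi|_2=1}\sup_{b\in\mathcal S}\psi^\top Gb\ge w(\mathcal S)-\sqrt k-t,\tag{A2}$$
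$$\|G\|\le\sqrt k+\sqrt p+t.\tag{A3}$$
Let $\omega^2=\sum_j(|\chi_j|-\sqrt{2L})_+^2$. Since $E(|\chi_j|-t)_+^2\le e^{-t^2/2}$, we have
$$|\chi^\top b|\le\sqrt{2L}\,|b|_1+\omega|b|_2\quad\text{for all }b,\qquad E\omega^2\le s.\tag{A4}$$
If $Z$ and a vector $U$ are jointly Gaussian with multiple correlation $r$, then Gebelein's inequality states that
$$|\operatorname{Cov}(F(Z),H(U))|\le r\sqrt{\operatorname{Var}F(Z)\operatorname{Var}H(U)}.\tag{A5}$$
Every classifier satisfies
$$R(f)=\tfrac12(1-E[Yf(X)])\ge R_0-\tfrac12\operatorname{Cov}(Y,f(X)).\tag{A6}$$
Finally, in Appendices A.1 and A.2 we write
$$\mathbb X=\mathbf Z\beta^\top+G(I-\beta\beta^\top),\tag{A7}$$
where $G$ is standard Gaussian and independent of $(\mathbf Y,\mathbf Z)$. There we also use the centering matrix $Q=I-\mathbf 1\mathbf 1^\top/n$.

### Appendix A.1. Results from Section 3

**Proof of Theorem 1.** Put $b^\circ=(\gamma-\tau)\beta$, $r=Q(\mathbf Y-\mathbb Xb^\circ)$, $z=\mathbb X^\top r/n$ and $\Delta=\hat b-b^\circ$. We eliminate the intercept and compare the values of (2) at $\hat b$ and $b^\circ$. This gives
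$$\frac1n|Q\mathbb X\Delta|_2^2+\frac{2\tau}{\sqrt s}|\Delta_{T^c}|_1\le2(z-\tau\beta)^\top\Delta.$$
We have $\mathbf Z^\top r/n=\tau+O_P(n^{-1/2})$ and $|r|_2^2/n\to\varsigma^2:=\operatorname{Var}(Y)-\gamma^2+\tau^2$. By (A7), $|z_T-\tau\beta_T|_2=O_P(\sqrt{s/n})$. Given $r$, the coordinates of $z_{T^c}$ are independent $N(0,|r|_2^2/n^2)$.

Condition (4) says that $\lim\varsigma\sqrt{2sL/n}<\tau$. Hence, (A4) yields, for some $c>0$ and with probability tending to one,
$$\frac1n|Q\mathbb X\Delta|_2^2+\frac c{\sqrt s}|\Delta_{T^c}|_1\le o_P(1)\,|\Delta|_2.\tag{A8}$$
So, for a deterministic sequence $\varepsilon_n\to0$, the vector $\Delta$ lies in the cone $\{|b_{T^c}|_1\le\varepsilon_n\sqrt s\,|b|_2\}$ with probability tending to one. By (A4), the unit vectors of this cone have width at most $2\sqrt s+\varepsilon_n\sqrt{2sL}=o(\sqrt n)$. Then (A1) gives $|Q\mathbb X\Delta|_2^2\ge n|\Delta|_2^2/2$, and (A8) implies $|\Delta|_2=o_P(1)$.

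(a) Pair each missed element $j$ of $T$ with a distinct selected $k\notin T$. Since $|\hat b_j|\le|\hat b_k|$, we get $\Delta_j^2+\Delta_k^2\ge(\gamma-\tau)^2/(2s)$. So there are $o_P(s)$ such pairs.

(b) By (A8), $|Q\mathbb X\Delta|_2^2=o_P(n)$. Thus, up to a common shift, the scores $\hat b^\top X_i/(\gamma-\tau)$ differ from $Z_i$ by $o_P(1)$ for all but $o_P(n)$ indices. The shift is $o_P(1)$ by (A4) and $|\Delta|_1=o_P(\sqrt s)$. We apply the Glivenko–Cantelli theorem in each class and use continuity of $\nu_y$. It follows that both the empirical and the true risk of $\operatorname{sign}(\hat b^\top x/(\gamma-\tau)-t)$ converge, uniformly in $t$, to the risk of $\operatorname{sign}(\beta^\top x-t)$. The infimum of the latter is $R_B$, because $g$ is monotonic.

(c) We use the primal–dual witness method [8]. Let $\tilde b$ be supported on $T$, with
$$\tilde b_T=b_T^\circ+(\mathbb X_T^\top Q\mathbb X_T/n)^{-1}(z_T-\tau\beta_T).$$
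Then $|\tilde b-b^\circ|_2=O_P(\sqrt{s/n})$. The distribution of $\tilde b_T$ is invariant under rotations that fix $\beta_T$. So its component orthogonal to $\beta_T$ has $l_\infty$-norm $O_P(\sqrt{\log s/n})$, which is $o_P(s^{-1/2})$ for $\theta=0$. Hence, $\tilde b$ has the signs of $\beta$ and satisfies the optimality conditions on $T$.

Its centered residual $\tilde r$ is independent of $\mathbb X_{T^c}$, and $|\tilde r|_2^2/n\to\varsigma^2$. Therefore, with probability tending to one,
$$|\mathbb X_{T^c}^\top\tilde r/n|_\infty\le(\varsigma+o(1))\sqrt{2\log p/n}<\tau/\sqrt s.$$
So $\tilde b$ is the unique Lasso solution. $\square$

### Appendix A.2. Results from Section 4

**Proof of Theorem 2.** None of the events and error terms below depends on $\phi$ or $\lambda$. We need two properties of the data.

First, we apply (A2) to the vectors with $n$ coordinates equal to $\pm n^{-1/2}$ and all others zero. Their width is $(1+o(1))\sqrt{2n\log(p/n)}$, and $\log(p/n)\sim L$. Hence,
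$$\inf_{|\psi|_2=1}|\mathbb X^\top\psi|_\infty\ge(1-o_P(1))\sqrt{2L}.\tag{A9}$$
Second, let $e=Q\mathbf Y/|Q\mathbf Y|_2$ and $\chi=G^\top e\sim N(0,I_p)$. By (A7),
$$\mathbb X^\top e=(\sqrt\alpha+o_P(1))\sqrt{2L}\,\operatorname{sign}\beta+\chi.\tag{A10}$$
Since $\alpha<1$ and $|\chi_T|_2=O_P(\sqrt s)$, applying (A4) on $T^c$ gives
$$|e^\top\mathbb Xb|\le\sqrt{2L}\,|b|_1+O_P(\sqrt s)\,|b|_2\quad\text{for all }b.$$

Consider a minimizer with $\hat b\ne0$, and put $b=\hat b/|\hat b|_2$ and $f=\mathbb Xb$. The optimality conditions provide a vector of negative subgradients of the loss. After normalization it is a unit vector $\psi$ with $\mathbf 1^\top\psi=0$ and
$$(\mathbb X^\top\psi)_j=|\mathbb X^\top\psi|_\infty\operatorname{sign}b_j\ \text{ if }b_j\ne0,\qquad(\psi_i-\psi_l)(f_i-f_l)\le0\ \text{ if }Y_i=Y_l.$$
Write $\psi=ae+u$, where $u$ sums to zero in each class. If $n_y$ is the size of class $y$, then
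$$-u^\top f=\sum_y\frac1{2n_y}\sum_{i,l:\,Y_i=Y_l=y}|u_i-u_l||f_i-f_l|=:\mathcal D.$$
Thus, $|\mathbb X^\top\psi|_\infty|b|_1+\mathcal D=a\,e^\top\mathbb Xb$. The two properties above give
$$(1-|a|-o_P(1))\sqrt{2L}\,|b|_1+\mathcal D\le O_P(\sqrt s).\tag{A11}$$

Fix a small $\delta>0$. We claim that $u$ is within $l_2$-distance $C\sqrt\delta$ of a vector with at most $4\delta n$ nonzero coordinates. This is clear if $|u|_2^2\le\delta$.

Otherwise $1-|a|\ge\delta/2$, and (A11) shows that $\sqrt L|b|_1$ and $\mathcal D$ are $O_P(\sqrt s)$. So $b$ belongs to
$$\mathcal S=\{b:|b|_2=1,\ |b|_1\le L^{-1/4}\sqrt s\},$$
which has width $o(\sqrt n)$ by (A4). On $\mathcal S$ we have $|\beta^\top b|\le L^{-1/4}$, so $|f-Gb|_2=o_P(\sqrt n)$.

Order one class so that $f_i$ is nondecreasing and $u_i$ is nonincreasing. Remove its first $k$ and last $k$ elements, where $k=\lfloor\delta n\rfloor$, and call the remainder $J$. There are at most $\exp(C\delta\log(1/\delta)n)$ possible sets $J$. Conditionally on $\mathbf Y$, we apply (A1) with $t=\sqrt{|J|}/4$ to the centered rows of $G$ in $J$, and take a union bound. For small $\delta$ it follows that the empirical standard deviation of $f$ on $J$ is at least $1/2$. So its range on $J$ is at least one.

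The $k^2$ pairs formed by the two removed groups now give
$$\mathcal D\ge\frac{k^2}n\big(\max_Ju_i-\min_Ju_i\big).$$
Hence, the range of $u$ on $J$ is $o_P(n^{-1/2})$. Since $u$ sums to zero over the class, its mean on $J$ is at most $\sqrt{2k}/|J|$ in absolute value. Therefore, $|u_J|_2\le C\sqrt\delta$. Applying this to both classes proves the claim.

By (A3) and a union bound, $\|\mathbb X_T\|\le2\sqrt n$, and all submatrices of $\mathbb X_T$ with at most $4\delta n$ rows have norm at most $C\sqrt{\delta\log(1/\delta)n}$. So the claim implies $|\mathbb X_T^\top u|_2^2\le C\delta\log(1/\delta)n$. For $j\in T$ with $b_j\neq0$, (A9) and (A10) give
$$(1-\sqrt\alpha-o_P(1))\sqrt{2L}\le|\chi_j|+|(\mathbb X^\top u)_j|.$$
Squaring and summing, we see that there are at most $C\delta\log(1/\delta)s+o_P(s)$ such indices. It remains to take $\delta$ small.

The statement about the risk follows from (A5) and (A6), because the multiple correlation of $Z$ with the selected predictors is at most $\sqrt\varepsilon$. $\square$

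**Proof of Proposition 1.** The normal distribution maximizes entropy for a given variance, and $E\operatorname{Var}(Z\mid Y)=1-\rho^2$. Hence, $\mathcal I\ge-\frac12\log(1-\rho^2)>\rho^2/2$.

Let $\ell(y,z)=P(Y=y\mid Z=z)/P(Y=y)$ and $\mathcal L(b)=\prod_i\ell(Y_i,b^\top X_i)$. Then $n^{-1}\log\mathcal L(\beta)\to\mathcal I$ in probability. If $b\in\mathcal B$ and $|b^\top\beta|\le c$, then (A5) gives
$$E\,\ell(Y,b^\top X)=\sum_yP(Y=y)\,E[\ell(y,Z)\ell(y,b^\top X)]\le1+2c.$$
Moreover, $\log|\mathcal B|\sim sL\sim n\rho^2/(2\alpha)$. By Markov's inequality, the probability that $\mathcal L(b)\ge e^{n(\mathcal I-c)}$ for some such $b$ is at most
$$\exp\{n(\rho^2/(2\alpha)+3c-\mathcal I+o(1))\}.$$
This tends to zero for small $c$. $\square$

### Appendix A.3. Results from Section 5

We write $U\approx U'$ if the total variation distance between the distributions of $U$ and $U'$ tends to zero. If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/2,2]$, then
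$$KL\big(N(\mu,\Sigma),N(\mu',\Sigma')\big)\le C\big(|\mu-\mu'|_2^2+\|\Sigma-\Sigma'\|_F^2\big).\tag{A12}$$
We combine this bound with Pinsker's inequality without further comment. The Wishart distribution with $D$ degrees of freedom is denoted by $\mathcal W_n(D,\Sigma)$.

**Lemma A1.** *Let $y\in\mathbb R^n$, $n=o(D)$ and $n|y|_2^4=o(D^2)$. If $S\sim\mathcal W_n(D+1,I)$ and $S'\sim\mathcal W_n(D,I-yy^\top/D)$, then $S-yy^\top\approx S'$.*

**Proof.** Rotate $y$ to the last axis. By Bartlett's decomposition [29], $S=\Gamma\Gamma^\top$, where $\Gamma$ is lower triangular with independent entries. We have $\Gamma_{ii}^2\sim\chi^2_{D+2-i}$, and the entries below the diagonal are standard normal. Subtracting $yy^\top$ replaces $\Gamma_{nn}^2$ by $\Gamma_{nn}^2-|y|_2^2$. For $S'$ all degrees of freedom are lower by one, and the last row is multiplied by $(1-|y|_2^2/D)^{1/2}$.

The first $n-1$ diagonal entries contribute $O(n/D)$ to the KL distance. The off-diagonal entries of the last row contribute $O(n|y|_2^4/D^2)$. It remains to compare
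$$\chi^2_{D+2-n}-|y|_2^2\quad\text{and}\quad(1-|y|_2^2/D)\chi^2_{D+1-n}.$$
Their means differ by at most $1+n|y|_2^2/D=o(\sqrt D)$, and both variances are $(2+o(1))D$. Standardized chi-squared variables converge to $N(0,1)$ in total variation, which completes the proof. $\square$

**Lemma A2.** *Let $\mu$ be a probability measure and let $(U_1,\dots,U_k)$ be random. Suppose that for each $J\subset\{1,\dots,k\}$ the vector $U_J$ has a density $\ell_J$ with respect to $\mu^{\otimes|J|}$, and $\int\ell_J^2\,d\mu^{\otimes|J|}\le\Lambda^{|J|}$. Put $U_1,\dots,U_k$ at uniformly random distinct positions of a list of length $M$, and fill the other positions independently from $\mu$. Then the $\chi^2$-divergence of the list from $\mu^{\otimes M}$ is at most $\exp(\Lambda k^2/M)-1$.*

**Proof.** The density of the list is an average over placements. Take two independent placements and let $H$ be the number of their common positions. We integrate out all other positions and use the Cauchy–Schwarz inequality. This bounds the integral of the product of the two densities by $\Lambda^H$. Finally,
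$$E\Lambda^H\le\sum_j\Lambda^jE\binom Hj\le\sum_j\Lambda^j\binom kj\Big(\frac kM\Big)^j\le\exp(\Lambda k^2/M).\qquad\square$$

**Proof of Theorem 3.** The steps consist of linear algebra and rejection sampling with acceptance probability bounded away from zero. Stopping the latter after polynomially many trials changes the distribution by $o(1)$. This proves the claim about the running time.

Note that $n=s^{1+o(1)}$. We write $\epsilon$ for deterministic bounds of the form $s^{o(1)}/B$, which may change from line to line. The choice of $B$ ensures that
$$s\epsilon^2\to0.$$

*Part 1. The matrix $A$.* Let $\beta^\circ=\xi/\sqrt s$ and $\mathbf Z=A\beta^\circ$. Each $Z_i$ is one of the variables $\zeta_{ij}$, selected independently of their values. So the pairs $(Y_i,Z_i)$ are independent copies of $(Y,Z)$, and they are independent of $\xi$.

The distributions $\nu_y$ are subgaussian and nondegenerate, and each block has $s^{o(1)}$ rows. By Bernstein's inequality, union bounds and the law of large numbers, the following holds with probability tending to one:

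(i) $\max_{i,j}|\zeta_{ij}|\le\log s$, and $|B^{-1}\sum_j\zeta_{ij}-m_i|^2\le\epsilon$ for all $i$;

(ii) $\bar A\bar A^\top/N$ is within $o(1)$ in operator norm of the diagonal matrix of the variances of $\nu_{Y_i}$;

(iii) $|m|_2^2=(1+o(1))n\rho^2$.

Let $\tilde v$ be the normalization of $v+N^{-10}\chi_1$. With probability tending to one, $|\tilde v-v|_2\le N^{-9}$. Until Part 7 we condition on values of $(\mathbf Y,A,\xi,\tilde v)$ with these properties. All bounds are uniform over such values.

The matrix $P_K=\bar A^\top(\bar A\bar A^\top)^{-1}\bar A$ is block diagonal. By (i) and (ii), its entries are bounded by $\epsilon$. Each block of $\tilde v$ has $l_1$-norm at most $3/\sqrt s$. Hence, $a=P_K\tilde v$ and $z=\bar A\tilde v=\bar Aa$ satisfy
$$|a|_\infty\le\epsilon/\sqrt s,\qquad|a|_2^2\le\epsilon,\qquad|z|_2^2\le s^{1+o(1)}.\tag{A13}$$
Both vectors are nonzero almost surely.

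*Part 2. Step 2 succeeds.* The space $W$ is the sum of the line through $\tilde v$ and a uniformly random $(d-1)$-dimensional subspace of $\tilde v^\perp$. Since $\dim K=n=o(N)$ and $|a|_2\to0$, we have $\|P_KP_W\|^2\le\kappa+o_P(1)$. In particular, $K\cap W=\{0\}$ with probability tending to one.

Put $F=V_0P_K^\perp$. Its rows lie in $P_K^\perp W$, and $Fw=(\bar A-G)P_Kw$ for $w\in W$. Using (ii) and $\|GP_K\|=O_P(\sqrt n)$, we obtain
$$\|F\|^2\le\|(\bar A-G)P_K\|^2\sup_{0\neq w\in W}\frac{|P_Kw|_2^2}{|P_K^\perp w|_2^2}\le(1+o_P(1))\frac{N\sigma^2\kappa}{1-\kappa}=\Big(\frac12+o_P(1)\Big)N.$$
Let $S=GP_K^\perp G^\top$. Its eigenvalues are $(1+o_P(1))N$, and $GG^\top-V_0V_0^\top=S-FF^\top$. So Step 2 succeeds with probability tending to one.

*Part 3. The distribution of $V_1$.* Put
$$c=(1-|a|_2^2)^{1/2},\qquad u=(\tilde v-a)/c,\qquad\mathcal E=(K+\mathbb Ru)^\perp,\qquad D=\dim\mathcal E=N-n-1.$$
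If Step 2 succeeds, then $V_1P_K=GP_K$, $V_1\tilde v=z$ and $V_1V_1^\top=GG^\top$. Consequently,
$$V_1u=y:=(z-Ga)/c,\qquad V_1P_{\mathcal E}V_1^\top=S-yy^\top.$$

Let $U$ be an orthogonal map that is the identity on $\mathcal E^\perp$. Replacing $W$ by $UW$ preserves the distribution of $W$ and the event of success, and it replaces $V_0$ by $V_0U^\top$. So, given $G$ and success, the distribution of $V_1P_{\mathcal E}$ is invariant under orthogonal maps of $\mathcal E$. It is therefore the distribution of $(S-yy^\top)^{1/2}O'$, where $O'$ is a uniform orthonormal $n$-frame in $\mathcal E$.

The matrix $S\sim\mathcal W_n(D+1,I)$ is independent of $GP_K$, and hence of $y$. By (A13), with probability tending to one, $|y|_2^2\le s^{1+o(1)}$ and $|y-z|_2^2\le s\epsilon$. Then $n|y|_2^4/D^2\le s\epsilon^2$, so Lemma A1 applies. Thus, given $GP_K$, we may replace the $D$ columns of $V_1$ in an orthonormal basis of $\mathcal E$ by independent $N(0,I-yy^\top/D)$ vectors. Next, we replace $y$ by $z$ in this covariance. By (A12), the cost in KL distance is at most
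$$C\|yy^\top-zz^\top\|_F^2/D\le s\epsilon^2.$$
After this change these columns are independent of $GP_K$.

It remains to describe $V_1$ on $\mathcal E^\perp$. On $K\cap a^\perp$ it is standard Gaussian, and $V_1\tilde v=z$. The last direction is the unit vector $u'=c\,a/|a|_2-|a|_2u$, for which
$$V_1u'=c^{-1}\big(Ga/|a|_2-|a|_2z\big).$$
Replacing its covariance $c^{-2}I_n$ by $I_n$ costs $Cn|a|_2^4\le s\epsilon^2$. Its mean contributes $-zh^\top$ to $V_1$, where
$$h=|a|_2u'/c=(a-|a|_2^2\tilde v)/c^2,\qquad|h|_\infty\le\epsilon/\sqrt s.$$

Put $\hat z=z/|z|_2$. We have shown that
$$V_1\approx\bar A\tilde v\tilde v^\top+\Psi(I-\tilde v\tilde v^\top),\tag{A14}$$
where $\Psi$ is the following Gaussian matrix. In an orthonormal basis of $\mathbb R^n$ containing $\hat z$ its rows are independent. They are standard normal, except that
$$\Psi^\top\hat z\sim N\big(-|z|_2h,\ I-|z|_2^2P_{\mathcal E}/D\big).$$
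The mean of this exceptional row has entries bounded by $\epsilon$. Its covariance lies between $(1-\epsilon)I$ and $I$.

*Part 4. The significant columns.* Replace $\tilde v$ by $v$ in the two projections in (A14). With probability tending to one, this changes the matrix by at most $N^{-8}$ in Frobenius norm. After the noise $\delta G'$ is added in Step 3, the change is $o(1)$ in total variation.

Let $\Pi=\operatorname{span}(v,\mathbf 1)$. Since $v\perp\mathbf 1$ and $\bar Av=Av$, we get
$$V_2\approx\big(\sqrt{1-\delta^2}A+\delta G'\big)P_\Pi+\big(\sqrt{1-\delta^2}\,\Psi+\delta G'\big)P_\Pi^\perp.$$
The two summands are independent.

Call the $N'=N-s$ columns with $\xi_j=0$ *decoys*, and put $\beta'=(\mathbf 1-\xi)/\sqrt{N'}$. The vectors $\beta^\circ,\beta'$ form an orthonormal basis of $\Pi$. So $\Pi^\perp=\Pi_1\oplus\Pi_2$, where $\Pi_1$ and $\Pi_2$ consist of the zero-sum vectors supported on the significant columns and on the decoys, respectively.

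In the second summand, the exceptional row is Gaussian on $\Pi^\perp$. Its mean has entries bounded by $\epsilon$, and its covariance is $I-\Gamma$ with $0\preceq\Gamma\preceq\epsilon I$. We set its mean on $\Pi_1$ to zero and replace $\Gamma$ by $\Gamma_2=P_{\Pi_2}\Gamma P_{\Pi_2}$. The rank of $\Gamma-\Gamma_2$ is at most $2s$, so by (A12) the cost is $Cs\epsilon^2\to0$.

After this change the significant columns are independent of the decoys. They have the form
$$\mathbf Z'\beta^{\circ\top}+G''(I_s-\beta^\circ\beta^{\circ\top}),\qquad\mathbf Z'=\sqrt{1-\delta^2}\,\mathbf Z+\delta G'\beta^\circ.$$
In the first expression $\beta^\circ$ is restricted to its support, and $G''$ is an independent standard Gaussian $(n\times s)$-matrix.

*Part 5. Removing the dependence between decoys.* The decoy columns are jointly Gaussian with covariance $I-\Delta$, where
$$\Delta=(1-\delta^2)\,I_n\otimes\beta'\beta'^\top+\hat z\hat z^\top\otimes\Gamma_2.$$
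The two terms act on orthogonal subspaces, so $0\preceq\Delta\preceq(1-\delta^2)I$. For a set $J$ of decoys, the corresponding submatrix satisfies
$$\operatorname{tr}\Delta_J\le|J|(n/N'+\epsilon)\le|J|\epsilon.$$

The $i$th coordinate of $A\beta'/\sqrt{N'}$ is $s^{-1/2}$ times the average of the $B-1$ unselected values $\zeta_{ij}$. So, by (i), the mean of decoy $j$ is $m/\sqrt s+e_j$ with $|e_j|_2^2\le\epsilon$.

Let $\mu=N(m/\sqrt s,I_n)$, and let $\ell_J$ be the density of the decoys in $J$ with respect to $\mu^{\otimes|J|}$. A Gaussian integral gives
$$\int\ell_J^2\,d\mu^{\otimes|J|}=\det(I-\Delta_J^2)^{-1/2}\exp\big(e_J^\top(I+\Delta_J)^{-1}e_J\big).$$
For $0\le x\le1-\delta^2$, convexity yields $-\log(1-x^2)\le-\log(1-x)\le Cx\log N$. Hence, the integral is at most $\exp(C|J|\epsilon\log N)\le2^{|J|}$.

Since $N^2/M\to0$, Lemma A2 applies with $\Lambda=2$. The decoys and the first group of appended columns, taken in random order, can be replaced by $M$ independent columns from $\mu$.

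*Part 6. Removing the correlation with labels.* Put $t=|m|_2/\sqrt s$. By (iii), $t^2\le(2\alpha+o(1))\log p$. Condition each of the $M$ columns on the event that its inner product with $m/|m|_2$ is at most $t+\sqrt{2\log M}$. This costs at most $M\Phi(-\sqrt{2\log M})\to0$ in total variation.

The density of a conditioned column with respect to $N(0,I_n)$ is bounded by
$$\Lambda=2\exp\big(t^2/2+t\sqrt{2\log M}\big),$$
so the integral of its square is also at most $\Lambda$. Using $\log M=(4\theta+o(1))\log p$ and (7), we obtain
$$\frac{\Lambda M^2}{p-s}\le p^{\alpha+4\sqrt{\alpha\theta}+8\theta-1+o(1)}\le p^{(\sqrt\alpha+3\sqrt\theta)^2-1+o(1)}\to0.$$
By Lemma A2, all $p-s$ insignificant columns, taken in random order, can be replaced by independent standard Gaussian columns. The uniform permutation in Step 4 supplies both random orders used here.

*Part 7. The link.* We now remove the conditioning. The approximating distribution depends on $A$ only through $\mathbf Z$. The pairs $(Y_i,Z_i')$ are i.i.d., $Z_i'$ is standard normal, and $P(Y_i=1\mid Z_i')=E[g(Z_i)\mid Z_i']$. Since $g$ is monotonic with values in $[0,1]$, the total variation distance between $(Y_i,Z_i')$ and $(Y,Z)$ is at most
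$$E|g(Z_i)-g(Z_i')|\le\sup_xP(x\text{ lies between }Z_i\text{ and }Z_i')\le C\delta.\tag{A15}$$
As $n\delta\to0$, we may replace $\mathbf Z'$ by $\mathbf Z$. The matrix now has the representation (A7) of a sample from (1). The permutation and the signs make $\beta$ uniform on $\mathcal B$. $\square$

**Proof of Corollary 1.** Suppose that (a) or (b) fails along a subsequence. By Theorem 3, the procedure also succeeds on the output of the reduction, with probability bounded away from zero.

In case (a), undo the permutation and the signs in $\hat b$ and keep the first $N$ coordinates. In case (b), undo the permutation and take the indicator of $\hat T\cap\{1,\dots,N\}$. After normalization, the resulting vector has an inner product with $\beta^\circ$ that is bounded away from zero in absolute value. Since $|\beta^\circ-v|_2\to0$, the same is true for $v$. The running time is polynomial in $p$. It is therefore polynomial in $N$ if $\theta>0$, and it is $\exp(s^{o(1)})$ if $\log p\le s^{o(1)}$. This contradicts the respective form of Assumption 2.

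We reduce (c) to (a). If $R(\hat f)\le R_0-\varepsilon$, then $\operatorname{Cov}(Y,\hat f(X))\ge2\varepsilon$ by (A6). Let $g_k$ be the orthonormal Hermite coefficients of $2g-1$. Let $\mathcal H_k$ be the normalized symmetric tensor of Hermite coefficients of $\hat f$ of order $k$. Then $\sum_k\|\mathcal H_k\|_F^2\le1$ and
$$\operatorname{Cov}(Y,\hat f(X))=\sum_{k\ge1}g_k\langle\mathcal H_k,\beta^{\otimes k}\rangle.$$
Since $\sum_kg_k^2\le1$, there are $k_0$ and $c\in(0,1)$, depending only on $g$ and $\varepsilon$, such that $|\langle\mathcal H_k,\beta^{\otimes k}\rangle|\ge2c$ for some $1\le k\le k_0$.

Choose $k$ uniformly from $\{1,\dots,k_0\}$. Estimate $\mathcal H_k$ to Frobenius accuracy $c$ by evaluating $\hat f$ at $p^{O(k_0)}$ simulated Gaussian points. Arrange the estimate as a $(p\times p^{k-1})$-matrix $H$. For the right $k$ we have $|H^\top\beta|_2\ge c$ and $\|H\|_F\le2$.

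For a standard Gaussian vector $\chi$, the variable $\beta^\top H\chi$ is normal with variance at least $c^2$, while $E|H\chi|_2^2\le4$. So, with probability bounded away from zero, the unit vector $H\chi/|H\chi|_2$ has an inner product with $\beta$ that is bounded away from zero in absolute value. This contradicts (a). $\square$
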